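# Sharp Stability of the Conditional Kernel Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional kernel Stein discrepancy (CKSD) measures the fit of a possibly non-normalized conditional model. With a universal kernel on the covariates, it is known to vanish only for a correct model. We determine how much misfit a small CKSD can conceal, uniformly over models, response spaces, and covariate distributions. For general operator-valued kernels, we characterize exactly the finest scale at which the CKSD controls the average pointwise Stein discrepancy. For all radial kernels with a positive nonincreasing spectral density, a single integral gives this scale up to constants. The resulting control is linear for Matérn kernels, Hölder for inverse multiquadrics, and weaker than every power for the Gaussian kernel. A Lipschitz misfit on a subpopulation is always visible in proportion to the subpopulation's mass if and only if a logarithmic integral of the spectral density converges. We also construct a nearly optimal kernel on every compact metric space.

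## 1 INTRODUCTION

Checking a model against data is difficult when its normalizing constant is unknown. Kernel Stein discrepancies (KSDs; Chwialkowski et al., 2016; Liu et al., 2016) handle this case by embedding the data, through a Stein operator, into a reproducing kernel Hilbert space (RKHS). For unconditional models, much is known about when a KSD separates distributions and when it controls convergence (Gorham and Mackey, 2017; Barp et al., 2024).

Many models specify only the law of a response given a covariate. Jitkrittum et al. (2020) adapted KSDs to such models on Euclidean spaces, and Matteucci and Kalinke (2026) extended the construction to general spaces under the name CKSD. The main theorem of the latter work states that, for a $C_0$-universal covariate kernel, the CKSD vanishes exactly when the model is correct at almost every covariate. Similar statements underlie kernel tests of conditional moment restrictions (Muandet et al., 2020; Li et al., 2026). The link between universality and injectivity is now also known for unbounded kernels (Cribeiro-Ramallo et al., 2026).

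These results concern exact zeros, whereas data can only show that a discrepancy is small. Errors at different covariates may cancel in the CKSD, to an extent that depends on the unknown covariate distribution. The closest quantitative work we know is that of Błasiok et al. (2023), on binary responses with a covariate in $[0,1]$. They show that the Laplace kernel calibration error is polynomially equivalent to a distance from calibration, and that the Gaussian one is not. For unconditional distributions, Vayer and Gribonval (2023) bound Wasserstein distances by kernel norms.

We strengthen the theorem of Matteucci and Kalinke to an inequality and determine its optimal form. Our contributions are the following.

- Theorem 4 gives a stability inequality that is uniform over all models and data distributions and implies their theorem. It also characterizes the optimal scale in this inequality for every bounded kernel with continuous RKHS functions.
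- Theorem 7, our main result, evaluates this scale from above and below for all radial kernels with a positive nonincreasing spectral density. It yields sharp rates for the standard kernels (Corollary 9) and an exact criterion for when a subpopulation cannot be hidden (Corollary 10).
- We bound the best stability attainable by any kernel (Theorem 12) and give a finite-sample version for adaptively chosen covariates (Lemma 13).

**Outline** Section 2 fixes notation and recalls the CKSD. Section 3 states the results, and Section 4 applies them in two concrete settings. Proofs are in Appendix A and quoted results in Appendix B. The paper contains no experiments.

## 2 BACKGROUND

We first set up notation and then recall the statistic.

### 2.1 Notation

**General** In a metric space $(\mathcal X,\rho)$, $U(x,r)$ is the open ball. We write $\operatorname{conv}$ for the convex hull, $|A|$ for Lebesgue measure or cardinality, and $t_+=\max(t,0)$. We use $1/0=\infty$ and $e^{-\infty}=0$. The relation $\asymp$ means that a ratio lies between two positive constants. Fourier transforms are $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$.

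**Reproducing Kernel Hilbert Spaces** Let $\mathcal H\neq\{0\}$ be a real separable Hilbert space. An $\mathcal H$-kernel $K$ has an RKHS $\mathcal H_K$ of functions $\mathcal X\to\mathcal H$. With $K_x$ the adjoint of evaluation at $x$, one has $K(x,x')=K_x^*K_{x'}$. For locally compact $\mathcal X$, the kernel is $C_0$ if $\mathcal H_K\subseteq C_0(\mathcal X,\mathcal H)$. It is $C_0$-universal if, in addition, $\mathcal H_K$ is dense in $L^2(\mu;\mathcal H)$ for every probability measure $\mu$. If $K=kI$ for a scalar kernel $k$, then $\mathcal H_K=\mathcal H_k\otimes\mathcal H$.

### 2.2 Conditional Kernel Stein Discrepancy

The following assumption is in force throughout.

**Assumption 1.** *$(\mathcal X,\rho)$ is a separable metric space, the functions in $\mathcal H_K$ are continuous, and $\kappa:=\sup_x\|K(x,x)\|_{\rm op}^{1/2}<\infty$.*

This covers all $C_0$ kernels on locally compact second-countable Hausdorff spaces, with any compatible metric.

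An *instance* consists of a Polish space $\mathcal Y$, a conditional model $Q_{Y|\cdot}$, a law $P$ of $(X,Y)\in\mathcal X\times\mathcal Y$, and a measurable Stein feature map $(x,y)\mapsto\psi_x(y)\in\mathcal H$ with $\mathbb E\|\psi_X(Y)\|<\infty$. Its *residual* is
$$h(x):=\mathbb E[\psi_X(Y)\mid X=x].$$
We require that, for $P_X$-a.e. $x$, $h(x)=0$ iff $P_{Y|x}=Q_{Y|x}$. The number $\|h(x)\|$ is the ordinary KSD at $x$. Continuity conditions on $h$ refer to a version defined on all of $\mathcal X$.

The CKSD and the average pointwise KSD are
$$D:=\big\|\mathbb E[K_X\psi_X(Y)]\big\|_{\mathcal H_K}=\sup_{\|g\|_{\mathcal H_K}\le1}\mathbb E\langle g(X),h(X)\rangle,\qquad \Delta:=\mathbb E\|h(X)\|. \tag{1}$$
Always $D\le\kappa\Delta$. Matteucci and Kalinke (2026, Theorem 5) show that $D=0$ implies $\Delta=0$ when $K$ is $C_0$-universal and $h\in L^2(P_X;\mathcal H)$.

## 3 STABILITY OF THE CKSD

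We now formulate the stability problem, solve it, and derive further guarantees.

### 3.1 Problem Statement

If $\mathcal X$ is infinite, $D$ cannot control $\Delta$ uniformly. Let $X$ be uniform on $n$ points $x_i$, and let $h(x_i)=\pm v$ for a unit vector $v$. Then $\Delta=1$, while averaging $D^2$ over the signs shows that some choice has $D\le\kappa/\sqrt n$. We therefore measure the misfit that survives every small displacement of the covariate. The definition is modeled on the Prokhorov distance and on the couplings of Błasiok et al. (2023).

**Definition 2** (Misfit at scale $r$). *An $r$-perturbation is a random element $X'$, drawn from a probability kernel given $X$, with $\rho(X,X')<r$ a.s. For a Borel set $B$, let*
$$\Delta_r(B):=\inf_{X'}\ \mathbb E\Big[\mathbf 1_B(X')\,\big\|\mathbb E[h(X)\mid X']\big\|\Big],$$
*where the infimum is over $r$-perturbations. For $R,\eta\ge0$, the resolution $r_K(R,\eta;B)$ is the infimum of the $r>0$ such that*
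$$\Delta_r(B)\le R\,D+\eta\,\Delta\qquad\text{for all instances.}\tag{2}$$

Since $\Delta_r(B)$ is nonincreasing in $r$, (2) holds for every $r>r_K(R,\eta;B)$. The next lemma, proved in Appendix A.2, relates $\Delta_r$ to the pointwise KSD.

**Lemma 3** (Meaning of $\Delta_r$).

*(i) If $B$ is open, then $\Delta_r(B)\uparrow\mathbb E[\mathbf 1_B(X)\|h(X)\|]$ as $r\downarrow0$.*

*(ii) If $\|h(x)-h(x')\|\le t/2$ whenever $\rho(x,x')<r$, then*
$$\mathbb E\big[(\|h(X)\|-t)_+\,\mathbf 1\{U(X,r)\subseteq B\}\big]\le\Delta_r(B).$$

Our problem is to determine $r_K$.

### 3.2 Main Results

Let $\mathcal E(B)$ be the set of Borel maps $\zeta:\mathcal X\to\mathcal H$ with $\|\zeta\|\le\mathbf 1_B$. For an orthogonal projection $\Pi$ on $\mathcal H$, let $\Delta_r^\Pi$ denote $\Delta_r$ computed with $\Pi h$ in place of $h$. The following result is proved in Appendix A.3.

**Theorem 4** (Exact resolution and uniform identification).

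*(i) $r_K(R,\eta;B)$ equals the infimum of the $r>0$ with this property: for every $\zeta\in\mathcal E(B)$ there is $g\in\mathcal H_K$ such that*
$$\|g\|_{\mathcal H_K}\le R,\qquad \operatorname{dist}\big(g(x),\operatorname{conv}\zeta(U(x,r))\big)\le\eta\quad\text{for all }x\in\mathcal X.\tag{3}$$

*(ii) Let $\mathcal X$ be locally compact and $K$ be $C_0$. Then $K$ is $C_0$-universal iff, for every relatively compact Borel set $B$, finite-rank $\Pi$, and $r,\eta>0$, there is $R<\infty$ such that*
$$\Delta_r^\Pi(B)\le R\,D+\eta\,\Delta\qquad\text{for all instances.}\tag{4}$$
*If $K=kI$ is $C_0$-universal, this also holds with $\Pi=I$.*

*Remark 5.*

(a) **The qualitative theorem.** If $D=0$, let $\eta\downarrow0$ in (4) and apply Lemma 3(i) to $\Pi h$. This gives $\Pi h=0$ a.e. on every relatively compact open set, hence $h=0$ a.e. We thus recover the theorem of Matteucci and Kalinke. What (4) adds is a constant independent of the instance.

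(b) **The projection.** It cannot be dropped for general $K$. For example, take $\mathcal X$ to be a point and $K$ an injective compact positive operator on an infinite-dimensional $\mathcal H$.

We next compute the resolution for radial kernels.

**Assumption 6.** *$\mathcal X=\mathbb R^d$, $B=(0,1)^d$, and $K=kI$ with*
$$k(x,x')=(2\pi)^{-d}\int e^{i\xi\cdot(x-x')}\sigma(|\xi|)\,d\xi,$$
*where $\sigma:(0,\infty)\to(0,\infty)$ is nonincreasing and $\sigma(|\cdot|)$ is integrable.*

Every mixture of Gaussian kernels qualifies, including the Laplace, Matérn, and inverse multiquadric kernels. The set $B$ only says where misfit is measured; $P_X$ is arbitrary on $\mathbb R^d$. Define the bandwidth at level $u$ by
$$T(u):=\sup\{t>0:\sigma(t)\ge e^{-2u}\},\qquad\sup\emptyset:=0.$$
Our main result is proved in Appendix A.4.

**Theorem 7** (Resolution of radial kernels). *Under Assumption 6, for all $\lambda\in\mathbb R$ and $a\in(0,\infty]$,*
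$$\min\Big\{\frac1{8d},\ e^{-10}\!\int_{\lambda+18}^{\lambda+a}\frac{du}{T(u)}\Big\}\ \le\ r_K(e^\lambda,e^{-a};B)\ \le\ 30(d+1)\int_{\lambda-2}^{\lambda+a}\frac{du}{T(u)},\tag{5}$$
*where the left integral is read as zero if $a\le18$.*

*Remark 8.*

(a) **Sharpness.** Below the scale $1/(8d)$, the two sides differ by a factor of order $d$ in $r$ and by absolute factors in $R$ and $\eta$. These factors do not depend on the kernel. We have not optimized them.

(b) **Fixed models.** The lower bound uses only residuals $f(x)v$ with a fixed vector $v$ and $|f|\le1$. These occur within any covariate-free model $Q_0$ whose integrable, characterizing Stein feature map $\psi_0$ is not a.s. zero. Choose $E$ with $v:=\int_E\psi_0\,dQ_0\ne0$ and set $P_{Y|x}=[1+f(x)(\mathbf 1_E-Q_0(E))]Q_0$.

(c) **Origin of the methods.** The upper bound adapts the iterated convolutions of Ingham (1934). The lower bound propagates smallness step by step, as in the quasi-analyticity arguments of Bang (1953), Beurling (see Koosis, 1988), and Nazarov (1993).

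To express (5) as a rate, define
$$\Omega_r(\delta):=\sup\{\Delta_r(B)/\Delta:\ \text{instances with }\Delta>0,\ D\le\delta\Delta\},\qquad\Lambda:=\log(1/\delta).$$

**Corollary 9** (Sharp rates). *Let Assumption 6 hold.*

*(i) If $\sigma(t)\asymp(1+t)^{-2s}$, as for Matérn kernels, the least $R$ such that $\Delta_r(B)\le RD$ for all instances satisfies $R\asymp r^{-s}$ as $r\downarrow0$.*

*(ii) If $\log(1/\sigma(t))\asymp t^p$ as $t\to\infty$, with $p\ge1$, there are $C,\delta_0>0$ such that, for $0<r<1/(8d)$ and $0<\delta\le\delta_0$,*
$$C^{-1}\exp(-Cr\Lambda^{1/p})\le\Omega_r(\delta)\le C\exp(-r\Lambda^{1/p}/C).$$

Inverse multiquadrics have $p=1$, so their modulus is a power of $\delta$ with exponent of order $r$. Gaussian kernels have $p=2$, so their modulus decays more slowly than every power of $\delta$.

Linear control has a direct meaning for subpopulations. Let $B_0:=[1/4,3/4]^d$.

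**Corollary 10** (When a subpopulation cannot be hidden). *Under Assumption 6, the following are equivalent.*

*(i) $\int_1^\infty t^{-2}\log(1/\sigma(t))\,dt<\infty$.*

*(ii) For every $r>0$ there is $R<\infty$ with $\Delta_r(B)\le RD$ for all instances.*

*(iii) For every $t\in(0,1)$ there is $C_t<\infty$ such that all instances with $1$-Lipschitz $h$ and $\|h\|\le1$ satisfy*
$$P_X\{x\in B_0:\|h(x)\|\ge t\}\le C_tD.$$

*(iv) Statement (iii) holds for some $t\in(0,1)$.*

The corollaries are proved in Appendices A.5 and A.6. Condition (i) is the classical criterion for compactly supported functions with prescribed Fourier decay (Paley and Wiener, 1934; Ingham, 1934). Karvonen (2021) studies such functions in RKHSs.

### 3.3 Additional Guarantees

The three results below are proved in Appendices A.7–A.9.

**Hölder Residuals** For a Hölder residual, no perturbation of the covariates is needed.

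**Corollary 11.** *In the setting of Corollary 9(i), let $P_X(B_0)=1$, $\|h\|\le L$, and $\|h(x)-h(x')\|\le L|x-x'|^\beta$ with $\beta\in(0,1]$. There is $C=C(k,\beta)$ such that, for $0<t\le L$,*
$$\mathbb E(\|h(X)\|-t)_+\le C(L/t)^{s/\beta}D,\qquad \Delta\le C\,L^{s/(s+\beta)}D^{\beta/(s+\beta)}.\tag{6}$$
*The exponent $\beta/(s+\beta)$ cannot be increased.*

**Choice of Kernel** For compact $\mathcal X$, let $N(r)$ be the least number of open $r$-balls covering $\mathcal X$.

**Theorem 12** (Best attainable stability). *Let $\mathcal X$ be compact and $B=\mathcal X$.*

*(i) If (2) holds, then $\kappa R\ge(1-\eta)\sqrt{N(2r)}$.*

*(ii) Given $\pi_j>0$ with $\sum_{j\ge1}\pi_j\le1$, there is $K=kI$ with $\kappa\le1$ such that $\Delta_{2^{-j}}(\mathcal X)\le\sqrt{N(2^{-j})/\pi_j}\,D$ for all $j\ge1$ and all instances.*

*(iii) Let $\mathcal X=[0,1]^d$ and $R_j>0$. Some kernel satisfies $\Delta_{2^{-j}}(\mathcal X)\le R_jD$ for all $j\ge1$ and all instances iff $\sum_j2^{jd}R_j^{-2}<\infty$.*

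With $\pi_j\propto j^{-2}$, one kernel is optimal at all dyadic scales, up to a logarithmic factor and a factor of two in the scale. It is a multiscale kernel in the spirit of Grauman and Darrell (2005). Related limits on the size of RKHSs appear in Schölpple and Steinwart (2023).

**Adaptive Covariates** Uniformity in $P_X$ lets us apply the inequalities to the observed covariates, however they were chosen.

**Lemma 13.** *Let $(\mathcal F_i)$ be a filtration. Suppose that $X_i$ is $\mathcal F_{i-1}$-measurable, and that $Y_i$ is $\mathcal F_i$-measurable with conditional law $P_{Y|X_i}$ given $\mathcal F_{i-1}$. Assume $\int\|\psi_x\|^2\,dP_{Y|x}\le V^2$ for all $x$. Let $\hat D=\|n^{-1}\sum_iK_{X_i}\psi_{X_i}(Y_i)\|$, and let $D_n$ be (1) with covariate law $n^{-1}\sum_i\delta_{X_i}$. With probability at least $1-\alpha$,*
$$|\hat D-D_n|\le\kappa V/\sqrt{\alpha n}.$$

Here $\hat D^2$ is the V-statistic of Matteucci and Kalinke. If $k$ and $h$ are as in Corollary 11 and all $X_i\in B_0$, then on this event, for all $t\in(0,L]$,
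$$\frac1n\sum_{i=1}^n(\|h(X_i)\|-t)_+\le C(L/t)^{s/\beta}\Big(\hat D+\frac{\kappa V}{\sqrt{\alpha n}}\Big).$$

## 4 EXAMPLE APPLICATIONS

We consider two settings from Matteucci and Kalinke (2026). The proofs are in Appendices A.10 and A.11.

### 4.1 The Gaussian Kernel on an Interval

Their experiments use $\mathcal X=(-1,1)$ and $k(x,x')=e^{-(x-x')^2}$. Confining the covariates improves the Gaussian rate of Corollary 9, but not to a power.

**Proposition 14.** *For this space, with $K=kI$ and $B=\mathcal X$, there are $C,c,\delta_0>0$ such that, for $0<r\le1/8$ and $0<\delta\le\delta_0$,*
$$C^{-1}\exp\Big(-\frac{Cr\Lambda}{\log\Lambda}\Big)\le\Omega_r(\delta)\le C\exp\Big(-\frac{r\Lambda}{C\log\Lambda}\Big).$$
*Moreover, there are instances with $1$-Lipschitz $h$, $\|h(0)\|=1/8$, and arbitrarily small $m:=P_X\{0\}>0$ for which $D\le m^{c\log\log(1/m)}$.*

By Corollary 10, after rescaling, a Laplace kernel gives $D\ge c'm$ on the same instances.

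### 4.2 Discrete Responses

Let $\mathcal Y$ be a finite product of finite cyclically ordered sets, and let $\neg_i$ advance coordinate $i$. Let $\ell$ be a strictly positive definite kernel on $\mathcal Y$. Write $p_x$ and $q_x$ for the mass functions of $P_{Y|x}$ and $Q_{Y|x}$. The feature map of Yang et al. (2018) has components
$$\psi_x(y)_i=\ell(\cdot,\neg_i^{-1}y)-\ell(\cdot,y)\,q_x(\neg_iy)/q_x(y).$$

**Corollary 15** (Total variation). *Let $k$ be as in Corollary 9(i) and $P_X(B_0)=1$. Suppose that $q_x(y)\ge q_0>0$, and that $p_x(y)$ and $q_x(y)$ are $\beta$-Hölder in $x$. Then, for all $t>0$,*
$$\mathbb E\,\mathrm{TV}(p_X,q_X)\le CD^{\beta/(s+\beta)},\qquad \mathbb P\{\mathrm{TV}(p_X,q_X)\ge t\}\le Ct^{-1-s/\beta}D,$$
*where $C$ depends only on $k,\mathcal Y,\ell,q_0,\beta$ and the Hölder constants.*

### AI use statement

This manuscript, including its proofs, was written by an AI system.

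## A PROOFS

After a preliminary reduction, the proofs follow the order of the statements.

### A.1 Reduction to Vector Measures

By conditioning on $X'$ and using duality for the norm,
$$\Delta_r(B)=\inf_{X'}\sup_{\zeta\in\mathcal E(B)}\mathbb E\langle\zeta(X'),h(X)\rangle.\tag{A.1}$$
The probability kernel defining $X'$ can be modified on a null set so that it is concentrated on $U(x,r)$ for every $x$. Hence $\Delta_r(B)$, $D$, and $\Delta$ depend only on the vector measure $w=hP_X$, and they are positively homogeneous in $w$.

Conversely, let $\mu$ be a finite measure and $0\ne h\in L^1(\mu;\mathcal H)$. Take $\mathcal Y=\{-1,1\}$, $Q_{Y|x}$ uniform, and $\psi_x(y)=y\,h(x)/\|h(x)\|$, using a fixed unit vector where $h(x)=0$. Let $P_X\propto\|h\|\mu$ and $Y=1$ a.s. The vector measure of this instance is a positive multiple of $h\mu$. Thus (2) and (4) hold for all instances iff they hold for all measures $w=h\mu$.

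Also, for a unit vector $v$ and Borel $f:\mathcal X\to[-1,1]$, the residual $fv$ occurs with any $P_X$. Take $\psi_x(y)=yv$ and $P_{Y|x}\{1\}=(1+f(x))/2$. For lower bounds with $K=kI$, we may therefore assume $\mathcal H=\mathbb R$.

### A.2 Proof of Lemma 3

(i) Taking $X'=X$ gives $\Delta_r(B)\le\mathbb E[\mathbf 1_B(X)\|h(X)\|]$. For Lipschitz $\zeta\in\mathcal E(B)$, (A.1) gives
$$\Delta_r(B)\ge\mathbb E\langle\zeta(X),h(X)\rangle-r\operatorname{Lip}(\zeta)\Delta.$$
Such $\zeta$ approximate $\mathbf 1_Bh/\|h\|$ in $L^1(\|h\|P_X;\mathcal H)$. Indeed, approximate $h/\|h\|$ by a bounded Lipschitz map, project onto the unit ball, and multiply by $\min\{1,n\operatorname{dist}(\cdot,B^c)\}$ with $n$ large. The claim follows.

(ii) Let $\zeta=\mathbf 1_B\mathbf 1\{\|h\|>t/2\}\,h/\|h\|$. For every $r$-perturbation,
$$\langle\zeta(X'),h(X)\rangle\ge\mathbf 1_B(X')(\|h(X')\|-t/2)_+\ge\mathbf 1\{U(X,r)\subseteq B\}(\|h(X)\|-t)_+.$$
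Take expectations and use (A.1). ∎

### A.3 Proof of Theorem 4

**Inequality (2) implies (3).** Fix $\zeta\in\mathcal E(B)$. Let $C(x)$ be the set of vectors within distance $\eta$ of $\operatorname{conv}\zeta(U(x,r))$. It is convex and weakly compact. So is $\{g:\|g\|\le R,\ g(x)\in C(x)\}$, and it suffices to show that finitely many of these latter sets always intersect.

Suppose this fails for distinct $x_1,\dots,x_n$. Then $\prod_iC(x_i)$ and $\{(g(x_i))_i:\|g\|\le R\}$ are disjoint, convex, and weakly compact in $\mathcal H^n$. Let $(v_i)$ separate them strictly, and put $w=\sum_iv_i\delta_{x_i}$. For this measure,
$$RD\overset{(a)}<\sum_i\inf_{c\in C(x_i)}\langle c,v_i\rangle=\sum_i\inf_{x'\in U(x_i,r)}\langle\zeta(x'),v_i\rangle-\eta\Delta\overset{(b)}\le\Delta_r(B)-\eta\Delta,$$
where (a) is the separation and (b) is (A.1). This contradicts (2).

**Property (3) implies (2) at scale $r+\varepsilon$.** Partition $\mathcal X$ into countably many nonempty Borel cells $A_j$ of diameter less than $\varepsilon$, each contained in $B$ or in $B^c$. Pick $z_j\in A_j$ and let $J(x)=\{j:\rho(x,z_j)<r+\varepsilon\}$.

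Let $\mathcal M$ be the convex set of Borel probability vectors $(m_j(x))_j$ supported on $J(x)$. Let $\mathcal C$ be the set of sequences with $\|\zeta_j\|\le\mathbf 1_B(z_j)$, which is compact in the product of the weak topologies. The function
$$F(m,\zeta)=\sum_j\langle\zeta_j,\mathbb E[m_j(X)h(X)]\rangle$$
is affine in each argument. It is continuous in $\zeta$ because the series converges uniformly. Therefore
$$\Delta_{r+\varepsilon}(B)\overset{(a)}\le\inf_{\mathcal M}\max_{\mathcal C}F\overset{(b)}=\max_{\mathcal C}\inf_{\mathcal M}F\overset{(c)}=\max_{\mathcal C}\ \mathbb E\inf_{j\in J(X)}\langle\zeta_j,h(X)\rangle.$$
In (a) we let $X'=z_j$ with probability $m_j(X)$. Step (b) is Theorem B.2. For (c), select the first index within a prescribed tolerance of the infimum.

Given $(\zeta_j)\in\mathcal C$, apply (3) to $\sum_j\zeta_j\mathbf 1_{A_j}$. Its values on $U(x,r)$ lie in $\{\zeta_j:j\in J(x)\}$, so the last infimum is at most $\langle g(X),h(X)\rangle+\eta\|h(X)\|$. The expectation of this is at most $RD+\eta\Delta$. Letting $\varepsilon\downarrow0$ proves (i).

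**Part (ii).** Choose nonnegative $\varphi_1,\dots,\varphi_J\in C_c(\mathcal X)$, with $\varphi_j$ supported in a ball $U(z_j,r)$, such that $\sum_j\varphi_j\le1$ with equality on $B$. Let $X'=z_j$ with probability $\varphi_j(X)$, and $X'=X$ otherwise. The second case has probability zero when $X\in B$, so (A.1) gives
$$\Delta^\Pi_r(B)\le\sum_j\big\|\mathbb E[\varphi_j(X)\Pi h(X)]\big\|.\tag{A.2}$$

Let $K$ be $C_0$-universal, and let $v_1,\dots,v_m$ be an orthonormal basis of the range of $\Pi$. By Theorem B.1 there are $g_{ij}\in\mathcal H_K$ uniformly within $\eta/(mJ)$ of $\varphi_jv_i$. The right side of (A.2) is at most
$$\sum_{i,j}|\mathbb E\langle\varphi_j(X)v_i,h(X)\rangle|\le\sum_{i,j}\|g_{ij}\|\,D+\eta\Delta.$$
If $K=kI$, choose instead $f_j\in\mathcal H_k$ uniformly within $\eta/J$ of $\varphi_j$. Since $\|\mathbb E[f_j(X)h(X)]\|\le\|f_j\|_{\mathcal H_k}D$, we obtain (4) with $\Pi=I$.

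If $K$ is not $C_0$-universal, some nonzero $h\in L^2(\mu;\mathcal H)$ is orthogonal to $\mathcal H_K$. By Appendix A.1, an instance then has $D=0<\Delta$. By Remark 5(a), (4) fails. ∎

### A.4 Proof of Theorem 7

Write $\hat w(\xi)=\mathbb E[e^{-i\xi\cdot X}h(X)]$, with values in the complexification of $\mathcal H$. Put
$$I(t)^2=(2\pi)^{-d}\int_{|\xi|\le t}\|\hat w(\xi)\|^2\,d\xi.$$
Fubini's theorem gives $D^2=(2\pi)^{-d}\int\sigma(|\xi|)\|\hat w(\xi)\|^2d\xi$. Hence
$$I(T(u))\le e^uD.\tag{A.3}$$

**Lemma A.1** (Smoothing). *On $\mathbb R^d$, let $T_1,\dots,T_J>0$ and $r\ge30(d+1)\sum_j1/T_j$. For every bounded Borel set $A$,*
$$\Delta_r(A)\le|A|^{1/2}\sum_{j=1}^Je^{-2(j-1)}I(T_j)+e^{-2J}\Delta.$$

*Proof.* Let $\alpha_j=30(d+1)/T_j$, and let $\phi_j$ be $(1-|x|/\alpha_j)_+$ normalized in $L^2$. Polar coordinates give
$$\|\nabla\phi_j\|_2^2=\frac{(d+1)(d+2)}{2\alpha_j^2}\le(T_j/30)^2.$$
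Let $\tilde\phi_j$ be the Fourier projection of $\phi_j$ onto $\{|\xi|\le T_j/2\}$. By Plancherel's theorem, $\|\phi_j-\tilde\phi_j\|_2\le1/15$.

Put $\theta_j=\phi_j^2$, $L_j=\tilde\phi_j^2$, and $E_j=\theta_j-L_j$. Then $\theta_j$ is a probability density, $\|L_j\|_1\le1$, and $\hat L_j$ vanishes for $|\xi|>T_j$. By Cauchy–Schwarz, $\|E_j\|_1\le2/15<e^{-2}$. Telescoping gives
$$\theta:=\theta_1*\dots*\theta_J=\sum_{j=1}^J\Theta_j+E_1*\dots*E_J,$$
where
$$\Theta_j=E_1*\dots*E_{j-1}*L_j*\theta_{j+1}*\dots*\theta_J.$$

If $Z$ has density $\theta$ and is independent of $X$, then $X+Z$ is an $r$-perturbation. So (A.1) yields $\Delta_r(A)\le\int_A\|\theta*w\|\,dx$.

Since $|\hat\Theta_j(\xi)|\le e^{-2(j-1)}\mathbf 1\{|\xi|\le T_j\}$, Cauchy–Schwarz and Plancherel bound the contribution of $\Theta_j$ by $|A|^{1/2}e^{-2(j-1)}I(T_j)$. The remaining term contributes at most $\prod_j\|E_j\|_1\Delta\le e^{-2J}\Delta$. ∎

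**Upper bound.** Let $r$ be the right side of (5), assumed finite. For $a<\infty$, take $J=\lceil a/2\rceil$ and $T_j=T(\lambda-2+j)$. As $T$ is nondecreasing and $J-2\le a$, we have $30(d+1)\sum_j1/T_j\le r$. Lemma A.1 and (A.3) give
$$\Delta_r(B)\le\sum_{j=1}^Je^{-2(j-1)}e^{\lambda-2+j}D+e^{-2J}\Delta\le e^\lambda D+e^{-2J}\Delta,$$
and $e^{-2J}\le e^{-a}$. For $a=\infty$, the same display holds for every $J$; let $J\to\infty$.

The lower bound rests on the next lemma, in which $\mathbf e_1$ is the first coordinate vector.

**Lemma A.2** (Propagation of smallness). *Let $g\in\mathcal H_k$ and real $\chi\in L^1\cap L^2$ satisfy $\|g\|_{\mathcal H_k}\|\chi\|_2\le e^{u_0}$. Put $G(s)=\int g(x+s\mathbf e_1)\chi(x)\,dx$. Let $r>0$ and $a\in[16,\infty]$. If $|G|\le2$ on $\mathbb R$, $|G|\le e^{-a}$ on $[-r,0]$, and $G(3r)\ge1/2$, then*
$$\int_{u_0+16}^{u_0+a}\frac{du}{T(u)}\le e^{10}r.$$

*Proof.* The Fourier feature map of $k$ gives
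$$g(x)=(2\pi)^{-d}\int e^{i\xi\cdot x}\sqrt{\sigma(|\xi|)}\,z(\xi)\,d\xi,\qquad(2\pi)^{-d}\|z\|_2^2=\|g\|_{\mathcal H_k}^2.$$
Hence
$$G(s)=(2\pi)^{-d}\int e^{is\xi_1}\sqrt{\sigma(|\xi|)}\,z(\xi)\hat\chi(-\xi)\,d\xi.$$

For $n\in\{16,32,\dots\}$, put $\tau_n=T(u_0+n)$, $m=n/4$, and $\ell_n=m/(e^5\tau_n)\in(0,\infty]$. Let $F_n$ be the real part of the last integral restricted to $|\xi|\le\tau_n$. Outside that ball, $\sqrt\sigma\le e^{-u_0-n}$, so Cauchy–Schwarz gives $|G-F_n|\le e^{-n}$. Thus $|F_n|\le3$, and Theorem B.3(i) gives $|F_n^{(m)}|\le3\tau_n^m$.

Let $p$ be the Taylor polynomial of $F_n$ of degree $m-1$ at a point $b$. For $|s-b|\le\ell_n$,
$$|G(s)-p(s)|\le e^{-n}+3\big(e\tau_n|s-b|/m\big)^m\le4e^{-n}.$$
Suppose that $\omega,c>0$ are finite, $\max(1,c)\,\omega\le\ell_n$, and $|G|\le e^{-n}$ on $[b-\omega,b]$. Then $|p|\le5e^{-n}$ on that interval, and Theorem B.3(ii) yields
$$|G|\le9e^{-n}\big(\sqrt c+\sqrt{1+c}\big)^{2m}\quad\text{on }[b,b+c\omega].\tag{A.4}$$
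For $c=3$ this bound is at most $9e^{-n/4}<1/2$. For $c=1/4$ it is at most $9e^{-3n/4}\le e^{-n/2}$.

Fix a power of two $N\in[16,a]$. Every power of two $n\in[16,N]$ has $\ell_n<3r$. Otherwise (A.4), with $b=0$, $\omega=r$, and $c=3$, would contradict $G(3r)\ge1/2$.

Set $b_N=0$ and $b_{n/2}=b_n+\ell_n/12$. We claim that $|G|\le e^{-n}$ on $[-r,b_n]$ for $n=N,N/2,\dots,8$. The case $n=N$ is assumed. The step from $n$ to $n/2$ is (A.4) with $b=b_n$, $\omega=\ell_n/3<r$, and $c=1/4$.

Since $G(3r)>e^{-8}$, we have $b_8<3r$. As $T$ is nondecreasing,
$$\int_{u_0+16}^{u_0+2N}\frac{du}{T(u)}\le\sum_{n=16,32,\dots,N}\frac n{\tau_n}=48e^5b_8<144e^5r<e^{10}r.$$
Take the largest admissible $N$, or let $N\to\infty$ if $a=\infty$. ∎

**Lower bound.** We may assume $a>18$ and $r_K(e^\lambda,e^{-a};B)<r<1/(8d)$, and we take $\mathcal H=\mathbb R$. Let
$$S=\{x\in B:x_1\in(4r,8r)+8r\mathbb Z\}.$$
The first step of Appendix A.3 gives $g\in\mathcal H_k$ satisfying (3) for $\zeta=\mathbf 1_S$, $R=e^\lambda$, and $\eta=e^{-a}$. With $q=\lfloor1/(8r)\rfloor$, put
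$$A=\bigcup_{j=0}^{q-1}[(8j+2)r,(8j+3)r]\times[r,1-r]^{d-1},\qquad\chi=\mathbf 1_A/|A|.$$
Then $|A|=qr(1-2r)^{d-1}\ge\frac1{16}\cdot\frac34$, so $\|\chi\|_2<e^2$.

For $x\in A$, the ball $U(x+s\mathbf e_1,r)$ misses $S$ when $s\in[-r,0]$, and it lies in $S$ when $s=3r$. By (3), $|G|\le e^{-a}$ on $[-r,0]$, $G(3r)\ge1-e^{-a}$, and $|G|\le1+e^{-a}$ everywhere. Lemma A.2 with $u_0=\lambda+2$ gives $\int_{\lambda+18}^{\lambda+a}du/T(u)\le e^{10}r$. Let $r$ decrease to $r_K(e^\lambda,e^{-a};B)$. ∎

### A.5 Proof of Corollary 9

(i) Here $T(u)\asymp e^{u/s}$ for large $u$. Theorem 7 with $a=\infty$ gives $r_K(R,0;B)\asymp R^{-1/s}$ for large $R$. Inverting this monotone relation proves the claim.

(ii) Here $T(u)\asymp u^{1/p}$ for large $u$. Let $a=cr\Lambda^{1/p}-2$ with $c$ small, so that $a+2\le\Lambda/2$. If $a>0$, take $\lambda=\Lambda-a$. The right side of (5) is at most $30(d+1)(a+2)/T(\Lambda/2)$, which is less than $r$ for small $c$. So
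$$\Omega_r(\delta)\le e^\lambda\delta+e^{-a}=2e^{-a}.$$
If $a\le0$, this bound follows from $\Omega_r\le1$.

Conversely, write $\Omega_r(\delta)=e^{-a}$. Then (2) holds with $R=1/\delta$ and $\eta=e^{-a}$, because instances with $D>\delta\Delta$ have $\Delta_r(B)\le\Delta<D/\delta$. If $a>18$, Theorem 7 gives $\int_{\Lambda+18}^{\Lambda+a}du/T(u)\le e^{10}r$. Since $T(u)=O(u)$, this forces $\Lambda+a\le C'\Lambda$. Consequently
$$a-18\le e^{10}r\,T(C'\Lambda)\le C''r\Lambda^{1/p}.\qquad∎$$

### A.6 Proof of Corollary 10

Writing $1/T(u)=\int_{T(u)}^\infty t^{-2}dt$ and applying Tonelli's theorem,
$$\int_{u_0}^\infty\frac{du}{T(u)}=\int_0^\infty\Big(\tfrac12\log\frac1{\sigma(t)}-u_0\Big)_+\frac{dt}{t^2}.$$
Thus (i) holds iff the left side is finite for some $u_0$.

For (i)⇒(ii), take $a=\infty$ and $\lambda$ large in Theorem 7. For (ii)⇒(iii), Lemma 3(ii) with $r=t/4$ and threshold $t/2$ bounds the probability by $2\Delta_{t/4}(B)/t$. The implication (iii)⇒(iv) is immediate.

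Assume (iv), and let $x_0$ be the center of $B$. Take distinct $x_1,\dots,x_n\notin U(x_0,2)$ and nonzero reals $c_i$. Set $f(x_0)=t$ and $f(x_i)=\varepsilon\operatorname{sign}c_i$. For small $\varepsilon$, these values extend to a $1$-Lipschitz function $f:\mathbb R^d\to[-1,1]$.

Apply (iv) with residual $f$ and $P_X\propto t^{-1}\delta_{x_0}+\varepsilon^{-1}\sum_i|c_i|\delta_{x_i}$. The normalization cancels, leaving
$$1/t\le C_t\Big\|k(\cdot,x_0)+\sum_ic_ik(\cdot,x_i)\Big\|_{\mathcal H_k}.$$
So $k(\cdot,x_0)$ lies outside the closed span of $\{k(\cdot,x):x\notin U(x_0,2)\}$. A nonzero $g\in\mathcal H_k$ orthogonal to this span vanishes outside $U(x_0,2)$.

With $\chi=g(\cdot+6\mathbf e_1)/\|g\|_2^2$, we have $|G|\le1$, $G=0$ on $[-2,0]$, and $G(6)=1$. Lemma A.2 with $r=2$ and $a=\infty$ gives (i). ∎

### A.7 Proof of Corollary 11

Take $r=\frac14(t/(2L))^{1/\beta}$ in Lemma 3(ii) and use Corollary 9(i). This gives the first inequality, and hence $\Delta\le t+C(L/t)^{s/\beta}D$. If $0<D\le L$, choose $t=L(D/L)^{\beta/(s+\beta)}$. If $D=0$, let $t\downarrow0$. If $D>L$, use $\Delta\le L$.

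For optimality, let $P_X$ have a smooth density $p$ supported in $B_0$. Let $h(x)=\frac12\omega^{-\beta}\cos(\omega x_1)$ with $\omega\ge1$, which is admissible with $L=1$. Then $\Delta\asymp\omega^{-\beta}$ as $\omega\to\infty$.

The transform $\hat w$ is $\frac14\omega^{-\beta}$ times the sum of the two functions $\hat p(\cdot\pm\omega\mathbf e_1)$. Since $1+\omega\le(1+|\xi|)(1+|\xi\pm\omega\mathbf e_1|)$ and $\hat p$ decays rapidly, $D=O(\omega^{-\beta-s})$. ∎

### A.8 Proof of Theorem 12

Fix a unit vector $v\in\mathcal H$.

(i) Take a maximal set $x_1,\dots,x_n$ with mutual distances at least $2r$, so that $n\ge N(2r)$. Let $w=n^{-1}\sum_i\varepsilon_iv\,\delta_{x_i}$ with signs $\varepsilon_i$. The balls $U(x_i,r)$ are disjoint. Testing (A.1) with $\sum_i\varepsilon_iv\mathbf 1_{U(x_i,r)}$ gives $\Delta_r(\mathcal X)=\Delta=1$. The average of $D^2$ over all signs is at most $\kappa^2/n$. So (2) gives $1\le R\kappa/\sqrt n+\eta$.

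(ii) Let $(\varphi_{ji})_i$ be a continuous partition of unity subordinate to a cover by $N(2^{-j})$ open balls of radius $2^{-j}$. Put
$$k(x,x')=\sum_j\pi_j\sum_i\varphi_{ji}(x)\varphi_{ji}(x').$$
This kernel is continuous and bounded by one, and $D^2=\sum_j\pi_j\sum_i\|\mathbb E[\varphi_{ji}(X)h(X)]\|^2$. Apply (A.2) with $\Pi=I$, and then Cauchy–Schwarz.

(iii) If the series converges, apply (ii) with $\pi_j\propto N(2^{-j})R_j^{-2}$ and multiply $k$ by a constant.

Conversely, consider the dyadic cubes of side $2^{-l}$. Let $H_{li}$ equal $\pm2^{ld/2}$ on the two halves, in direction $\mathbf e_1$, of the $i$th cube, and zero elsewhere. These Haar functions are orthonormal. The operator $Sf=\int f(x)K_xv\,dx$ has Hilbert–Schmidt norm at most $\kappa$, so $\sum_{l,i}\|SH_{li}\|^2\le\kappa^2$.

Fix $j_0$ with $2^{j_0}\ge16d$, and put $j=l+j_0$. Let $X$ be uniform and $h=2^{-ld/2}\sum_i\varepsilon_iH_{li}v$. Some choice of signs gives $D^2\le2^{-ld}\sum_i\|SH_{li}\|^2$.

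The residual has norm one a.e. and is constant on open dyadic cubes of side $2^{-l-1}$. The probability that $X$ is within $2^{-j}$ of the boundary of its cube is at most $4d\,2^{-j_0}\le1/4$. Testing (A.1) with $\zeta=h$ gives $\Delta_{2^{-j}}(\mathcal X)\ge1/2$. Thus $2^{ld}R_{l+j_0}^{-2}\le4\sum_i\|SH_{li}\|^2$. Summing over $l\ge0$ finishes the proof. ∎

### A.9 Proof of Lemma 13

The vectors $\xi_i=K_{X_i}(\psi_{X_i}(Y_i)-h(X_i))$ are martingale differences with $\mathbb E\|\xi_i\|^2\le\kappa^2V^2$. Hence $\mathbb E\|n^{-1}\sum_i\xi_i\|^2\le\kappa^2V^2/n$. Since $|\hat D-D_n|\le\|n^{-1}\sum_i\xi_i\|$, Markov's inequality gives the claim. ∎

### A.10 Proof of Proposition 14

**Upper bound.** Normalize $\Delta=1$ and suppose $D\le\delta$. Put $M_j=\int x^je^{-x^2}dw(x)$. Expanding $e^{2xx'}$ gives $D^2=\sum_j2^j\|M_j\|^2/j!$, so $\|M_j\|\le\min\{\sqrt{j!}\,\delta,1\}$.

By Cauchy's estimate on $|z|=e$, the $j$th Taylor coefficient of $e^{-i\xi z+z^2}$ is at most $e^{e|\xi|+e^2-j}$ in modulus. Split the series for $\hat w(\xi)$ at $n=\lfloor\Lambda/\log\Lambda\rfloor$. For large $\Lambda$ we have $n^{n/2}\delta\le e^{-\Lambda/2}\le e^{-n}$, so
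$$\|\hat w(\xi)\|\le Ce^{e|\xi|}(n^{n/2}\delta+e^{-n})\le2Ce^{e|\xi|-n}.$$
Since $e/6<1/2$, this gives $I(n/6)\le C'e^{-n/2}$.

Apply Lemma A.1 on $\mathbb R$ at scale $r/2$, with $A=(-2,2)$, $J=\lfloor rn/720\rfloor$, and all $T_j=n/6$. If $J=0$, the claimed bound is trivial. Project the perturbed point onto $[-1+r/2,1-r/2]$. This produces an $r$-perturbation within $\mathcal X$ and does not increase the supremum in (A.1). Hence $\Delta_r(\mathcal X)\le C''e^{-n/2}+e^{-2J}$, as required.

**Lower bound.** Let $s_0,\dots,s_q$ be the extremal points of the Chebyshev polynomial of degree $q$ on $[4r^2,1/4]$. Lagrange interpolation gives $c_i$ with $p(0)=\sum_ic_ip(s_i)$ for all $p$ of degree at most $q$. The $c_i$ alternate in sign, so $\sum_i|c_i|$ is the modulus of that Chebyshev polynomial at $0$. Therefore
$$1\le\sum_i|c_i|\le\Big(\frac{1+4r}{1-4r}\Big)^q\le e^{16rq}.$$
The measure $w=\delta_0-\frac12\sum_ic_i(\delta_{\sqrt{s_i}}+\delta_{-\sqrt{s_i}})$ annihilates all polynomials of degree less than $2q$.

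If $\|g\|_{\mathcal H_k}\le1$, the reproducing property for derivatives (Steinwart and Christmann, 2008, Corollary 4.36) gives
$$|g^{(n)}(x)|^2\le\partial_x^n\partial_{x'}^nk(x,x')\big|_{x'=x}=(2n)!/n!\le4^nn!.$$
Taylor's theorem of order $2q$ on $[-1/2,1/2]$ now yields $D\le\Delta/\sqrt{(2q)!}$. Testing (A.1) with $\mathbf 1_{U(0,r)}$ gives $\Delta_r(\mathcal X)\ge1$, while $\Delta\le2e^{16rq}$. For $q=\lceil2\Lambda/\log\Lambda\rceil$ and large $\Lambda$, we have $\sqrt{(2q)!}\ge e^\Lambda$. This proves the lower bound.

**Hidden subpopulation.** Use the same $w$ with $r=1/8$ and $q\to\infty$. Its atoms are at least $c_0q^{-2}$ apart, for an absolute constant $c_0>0$. Hence there is a $1$-Lipschitz $f:\mathcal X\to[-1,1]$ with $f(0)=1/8$ that has modulus $c_0q^{-2}/2$ and the sign of $w$ at the other atoms.

Take residual $f$ and $P_X=Z^{-1}|w|/|f|$, where $Z$ normalizes. Then $q^2/C\le Z\le Cq^2e^{2q}$, and $Z$ is at least the total mass of $|w|$. Thus $m=8/Z\to0$, $\log(1/m)=O(q)$, and $D\le1/\sqrt{(2q)!}$. Stirling's formula gives the claim. ∎

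### A.11 Proof of Corollary 15

With $u=p_x/q_x$, shifting the summation index gives
$$h(x)_i=\sum_y\ell(\cdot,y)\,q_x(\neg_iy)\big(u(\neg_iy)-u(y)\big).$$
In particular, $h$ is bounded and $\beta$-Hölder. If $\lambda_0>0$ is the least eigenvalue of the Gram matrix of $\ell$, then
$$\|h(x)\|^2\ge\lambda_0q_0^2\sum_{i,y}\big(u(\neg_iy)-u(y)\big)^2\overset{(a)}\ge\frac{\lambda_0q_0^2}{|\mathcal Y|}(\max u-\min u)^2\overset{(b)}\ge\frac{4\lambda_0q_0^2}{|\mathcal Y|}\mathrm{TV}(p_x,q_x)^2.$$
Step (a) is Cauchy–Schwarz along a simple path from a minimizer to a maximizer of $u$. Step (b) uses $\mathrm{TV}(p_x,q_x)=\frac12\sum_yq_x(y)|u(y)-1|$ and $\min u\le1\le\max u$.

Both claims now follow from (6), together with $\mathbf 1\{\|h\|\ge2t\}\le(\|h\|-t)_+/t$. ∎

## B EXTERNAL RESULTS

We state the quoted results in the form used above.

**Theorem B.1** (Carmeli et al., 2010, Theorem 1). *A $C_0$ $\mathcal H$-kernel on a locally compact second-countable space is $C_0$-universal iff $\mathcal H_K$ is dense in $C_0(\mathcal X,\mathcal H)$ in the uniform norm.*

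**Theorem B.2** (Fan, 1953). *Let $\mathcal M$ be a nonempty convex set and $\mathcal C$ a nonempty compact convex subset of a Hausdorff topological vector space. If $F:\mathcal M\times\mathcal C\to\mathbb R$ is affine in each argument and continuous in the second, then $\inf_{\mathcal M}\max_{\mathcal C}F=\max_{\mathcal C}\inf_{\mathcal M}F$.*

**Theorem B.3** (Bernstein and Chebyshev; see Boas, 1954; Rivlin, 1990).

*(i) If $F$ is the Fourier transform of a finite measure supported in $[-\tau,\tau]$, then $\|F^{(m)}\|_\infty\le\tau^m\|F\|_\infty$.*

*(ii) If $p$ is a real polynomial of degree at most $m$ and $|x|\ge1$, then $|p(x)|\le(|x|+\sqrt{x^2-1})^m\max_{[-1,1]}|p|$.*
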